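\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{Remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\mb}{\mathbf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ms}{\mathbf{M}^*}
\newcommand{\Mh}{\widehat{\mathbf{M}}}
\newcommand{\Vh}{\widehat{\mathbf{V}}}

\begin{document}

\title{Pairwise Learning Attains the Subgroup Rate in Low-Rank Matrix Completion Down to the Spectral Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The latent features in low-rank matrix completion often fall into a few unknown subgroups. For an $n\times n$ matrix of rank $d$ with $k$ subgroups, observed at $s$ noisy entries, exhaustive search lowers the mean squared error from $nd/s$ to about $(n+kd)/s$. Pairwise penalties were proposed as a tractable way to obtain this gain, but low-degree lower bounds indicate that no efficient method obtains it in the worst case. We identify the obstruction. We give a polynomial-time pairwise estimator whose error, for $k\le n^{1/12}$, is essentially the energy of the matrix below the spectral detection threshold, plus $O(n\log^7 n/s)$. Hence the factor $d$ disappears for every matrix whose nonzero singular values exceed the threshold. The subgroups need not be separated or balanced, and no side information is used. A lower bound for low-degree polynomials shows that, when the entries are small compared with the noise, the threshold and the coefficient of the energy are both sharp. In that regime we also obtain the exact worst-case constant: our estimator has risk $\sigma^2nd/s$ to first order for almost the whole range of $k$, and low-degree polynomials do no better when $d$ is well below $\sqrt n$.
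\end{abstract}

\section{Introduction}

Matrix completion asks for a matrix $\Ms=\mb X^*\mb Y^{*T}\in\R^{n\times n}$ of rank at most $d$, given noisy entries $M_{ij}$ on a random set $\Omega$ of expected size $s$. Standard estimators have mean squared error of order $nd/s$, up to a logarithm~\cite{KLT}. The rows $\mb x_i$ and $\mb y_j$ of the two factors are the latent features, and in applications many of them are alike. To use this, Ji, Tan, Xu and Chi~\cite{JTXC} studied programs of the form
\begin{align}\label{eq:ji}
\min_{\mb X,\mb Y}\ &\frac12\sum_{(i,j)\in\Omega}\big(M_{ij}-\mb x_i^T\mb y_j\big)^2+\frac\alpha2\big(\|\mb X\|_F^2+\|\mb Y\|_F^2\big)\nonumber\\
&+\sum_{i<j}w_{ij}\,\varrho(\|\mb x_i-\mb x_j\|)+\sum_{i<j}u_{ij}\,\varrho(\|\mb y_i-\mb y_j\|),
\end{align}
where the penalty $\varrho$ may be non-convex and the weights may be learned from the data. This combines graph regularized factorization~\cite{Rao} with concave fusion~\cite{MH}.

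Their statistical motivation is a model in which each family of features takes only $k$ distinct values. For a complexity-regularized likelihood estimator in this model they report the rate
\begin{equation}\label{eq:target}
\frac{(n+kd)\log n}{s},
\end{equation}
in which the rank no longer multiplies $n$. For $d=k$ this is, up to the logarithm, the minimax rate of biclustering~\cite{GLMZ}. These estimators search over all partitions, and~\cite{JTXC} leaves the statistical behavior of its tractable surrogates open. The question is therefore how much of the gain in~\eqref{eq:target} an efficient algorithm can collect.

Two kinds of answers are available. In the worst case, Luo and Gao~\cite{LG} showed that low-degree polynomials cannot improve substantially on singular value thresholding for block-constant matrices with $k\le\sqrt n$. On the positive side, efficient algorithms can find subgroups that are well separated~\cite{EGV,Kong,LL}, or that are reflected in a side graph~\cite{Elm}. These results do not say what is achievable for a general matrix in the model, whose subgroups may have any sizes and may lie at any distances from one another.

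\subsection{Our contributions}

Let $\sigma^2$ be the noise variance, let $p=s/n^2$, and call $\sigma\sqrt{n/p}$ the \emph{spectral threshold}. It is the size at which a singular value begins to stand out from the noise~\cite{BGN}. We show that the part of $\Ms$ below this threshold is the only obstruction when $k\le n^{1/12}$.

First, we construct a polynomial-time estimator that satisfies, for such $k$,
\begin{equation}\label{eq:informal}
\frac{\E\|\Mh-\Ms\|_F^2}{n^2}\le\frac{1+\delta}{n^2}\sum_{i:\,\lambda_i(\Ms)\le\lambda_\delta}\lambda_i(\Ms)^2+O\Big(\frac{n\log^7n}{s}\Big).
\end{equation}
Here $\delta>0$ is arbitrary, and $\lambda_\delta$ is $1+\delta$ times the spectral threshold plus a term proportional to the size of the entries (Theorem~\ref{th:main}). If all nonzero singular values exceed $\lambda_\delta$, the first term vanishes and~\eqref{eq:target} is attained up to logarithms. For a well-conditioned matrix with entries comparable to $\sigma$, this happens once $s\ge Cnd$, which is the sample size that ordinary completion needs anyway. To our knowledge, this is the first efficient estimator that reaches the subgroup rate at polynomially growing rank without assumptions on the separation or the sizes of the subgroups. For larger $k$, the last term of~\eqref{eq:informal} is at most of order $(n\sqrt d+kd)\log^7n/s$.

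Second, we show that the first term of~\eqref{eq:informal} cannot be reduced by low-degree polynomials. Take any matrix of subgroup values whose spectrum lies below the threshold, and assign labels and signs at random. Under a size condition on the number of subgroups, low-degree polynomials do asymptotically no better than the zero estimator (Theorem~\ref{th:lower}). Together, the two theorems give the worst-case risk $\sigma^2nd/s$ with its exact constant (Corollary~\ref{cor:constant}). This is half of $\sigma^2(2nd-d^2)/s$, the value suggested by counting the parameters of a rank-$d$ matrix.

The estimator fuses features along a learned graph, in the spirit of~\eqref{eq:ji}, and the difficulty lies in learning the graph. Comparing two rows by a distance estimate loses a factor $\sqrt d$, even after projection on the correct subspace. We avoid this loss with a test on high tensor powers, whose principle is due to Liu and Li~\cite{LL}. The new ingredient is a way to train this test at all distance scales at once, using only second moments, with a guarantee for all but a few pairs. This is what removes the need for separation and balance.

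\subsection{Organization of the paper and notations}

Section~\ref{sec:model} states the model. Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:stat} gives the upper and lower bounds, and Section~\ref{sec:conc} concludes. The proofs are in the appendix.

\noindent{\bf Notations:} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The singular values of $\mb A$ are $\lambda_1(\mb A)\ge\lambda_2(\mb A)\ge\cdots$, and $\otimes$ is the Kronecker product. Algorithms may use real arithmetic, Gaussian sampling and singular value decompositions.

\section{Subgroup-based Model}\label{sec:model}

Let $1\le d\le k\le n$ and $B>0$. Let $\mathcal M(d,k,B)$ be the set of $n\times n$ matrices $\Ms$ of rank at most $d$, with $\|\Ms\|_\infty\le B$, that have at most $k$ distinct rows and at most $k$ distinct columns. Such a matrix can be written as $\mb X^*\mb Y^{*T}$ with each factor having at most $k$ distinct rows, as in~\cite{JTXC}. A \emph{subgroup} is a maximal set of equal rows, or of equal columns.

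Each index pair belongs to $\Omega$ independently with probability $p=s/n^2$. On $\Omega$ we observe $M_{ij}=M^*_{ij}+N_{ij}$, with independent $N_{ij}\sim\mathcal N(0,\sigma^2)$. The parameters $d,k,B,\sigma,p$ are known. We put
\[
\tau^2=\frac{\sigma^2+B^2}{p},\qquad \mathcal E(\Ms,\lambda)=\sum_{i:\,\lambda_i(\Ms)\le\lambda}\lambda_i(\Ms)^2 .
\]

\section{Algorithm and Pairwise Guarantee}\label{sec:alg}

The algorithm projects the rows on an estimated singular subspace, compares them in pairs, and fuses those that pass. It treats the columns in the same way and then fits a rank-$d$ matrix. Each stage uses fresh data, which the following standard device provides.

\begin{lemma}\label{le:split}
Let $\omega_0,\omega_1,\dots$ be finitely many positive numbers with sum one. From the observations one can generate matrices $\mb A^{(0)},\mb A^{(1)},\dots$ with entries
\[
A^{(l)}_{ij}=\frac{b^{(l)}_{ij}\,\big(M^*_{ij}+N^{(l)}_{ij}\big)}{\omega_lp},\qquad b^{(l)}_{ij}\sim\mathrm{Bernoulli}(\omega_lp),\quad N^{(l)}_{ij}\sim\mathcal N(0,\sigma^2/\omega_l),
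\]
where all $b^{(l)}_{ij}$ and $N^{(l)}_{ij}$ are independent. In particular $\E\mb A^{(l)}=\Ms$, and each entry has variance at most $\tau^2/\omega_l^2$.
\end{lemma}

The proof is in Appendix~\ref{ap:split}.

\subsection{Learning the Graph}\label{ss:graph}

Put $t=\lceil\log_2n\rceil$, $r=k^2t^2$ and $L=2t^2+65t+2$. The pairwise stage needs only the following.

\begin{assumption}\label{as:feat}
The indices $1,\dots,n$ form at most $k$ subgroups. For each $i$ we have $L$ copies of a random vector $\hat{\mb f}_i\in\R^d$, and all $nL$ vectors are independent. The law of $\hat{\mb f}_i$ depends only on the subgroup of $i$. It has mean $\mb f_i$ and covariance at most $v\mb I$, and $\|\mb f_i-\mb f_j\|^2\le2vn$ for all $i,j$.
\end{assumption}

A \emph{round} takes one unused copy of each $\hat{\mb f}_i$ and forms, for all $i\ne j$,
\[
\mb z_{ij}=\frac{\hat{\mb f}_i-\hat{\mb f}_j}{\sqrt{2v}},\qquad\text{with mean}\quad\Delta_{ij}=\frac{\mb f_i-\mb f_j}{\sqrt{2v}}
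\]
and covariance at most $\mb I$. Every pair undergoes two tests.

\smallskip
\noindent{\bf Quadratic test.} Compute $\langle\mb z_{ij},\mb z'_{ij}\rangle$ from two rounds, and do this $32t+1$ times. The pair passes if the median is at most $6\sqrt d$.

\smallskip
\noindent{\bf Tensor test.} This test uses matrices $\mb P_1,\dots,\mb P_t$, each with at most $r$ orthonormal columns. From successive rounds $\mb z^1_{ij},\mb z^2_{ij},\dots$ define
\begin{equation}\label{eq:chain}
\psi^0_{ij}=1,\qquad \mb a^l_{ij}=\psi^{l-1}_{ij}\otimes\mb z^l_{ij},\qquad\psi^l_{ij}=\mb P_l^T\mb a^l_{ij}.
\end{equation}
Thus $\psi^l_{ij}$ is a projection of $\mb z_{ij}^1\otimes\cdots\otimes\mb z_{ij}^l$, computed without leaving dimension $rd$.

The matrices are trained in order. For $h=1,\dots,t^2$ let
\[
T_h(\mb a)=2^{-h}\,\mb a\,\mb 1(\|\mb a\|\le2^h).
\]
Given $\mb P_1,\dots,\mb P_{l-1}$, use $2l$ new rounds to compute two independent versions $\mb a_{ij},\mb a'_{ij}$ of $\mb a^l_{ij}$, and form
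\begin{equation}\label{eq:gram}
\widehat{\mb S}_l=\frac1{n^2}\sum_{i\ne j}\sum_{h=1}^{t^2}T_h(\mb a_{ij})\,T_h(\mb a'_{ij})^T .
\end{equation}
Let $\mb P_l$ consist of the top $r$ left singular vectors of $\widehat{\mb S}_l$, or of a full orthonormal basis if the dimension is below $r$.

After training, compute $t$ independent versions of $\psi^t_{ij}$ from $t^2$ new rounds. The pair passes if all of them have norm at most $(8t)^t/2$. The two tests use $L$ rounds in total.

\smallskip
\noindent{\bf Partition.} Choose a uniformly random unassigned index as a pivot, as in~\cite{ACN}. Its cell consists of itself and all unassigned indices that pass both tests with it. Repeat until all indices are assigned, and let $\pi(i)$ be the pivot of the cell of $i$.

\begin{prop}\label{pr:pair}
There is an absolute constant $C$ such that the following holds under Assumption~\ref{as:feat} for $n\ge C$. On an event $\mathcal A$ of probability at least $1-1/n$ there are at most $k$ cells, and
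\[
\E\Big[\mb 1_{\mathcal A}\sum_{i=1}^n\|\mb f_i-\mb f_{\pi(i)}\|^2\Big]\le Cv\log^3n\,\Big(n+\min\{n\sqrt d,\ k^2d\,n^{3/4}\}\Big).
\]
\end{prop}

The proof is in Appendix~\ref{ap:pair}. The cells need not be the true subgroups, which may be impossible to identify. They are only required to cost little.

\begin{Remark}
The quadratic test is of the kind used in~\cite{Kong}. Testing a pair by projecting a tensor power of its difference on a subspace learned one factor at a time is the idea of Liu and Li~\cite{LL}; see also~\cite{DK}. Their guarantees assume separated means, a lower bound on the mixing weights, and Gaussian or Poincar\'e noise. Here the distances can range over many scales, and taking $t$-th powers spreads them superpolynomially. The truncations in~\eqref{eq:gram} bound the contribution of every pair while keeping the rank of $\E\widehat{\mb S}_l$ at most $r$. They also accommodate the heavy tails caused by sparse sampling.
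\end{Remark}

\subsection{The Fused Estimator}

Algorithm~\ref{alg:main} collects the steps. It runs in time polynomial in $n$, since all of its matrices have dimensions at most $\max\{n,rd\}$.

\begin{algorithm}[t]
\caption{Pairwise fusion on a learned graph}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} the observed entries, $d,k,B,\sigma,p$, and $\delta\in(0,1)$.
\STATE Apply Lemma~\ref{le:split} with $\omega_0=1-\delta/4$, $\omega_1=\dots=\omega_L=\delta/(8L)$ and $\omega_{L+1}=\delta/8$.
\STATE Let $\widehat{\mb U},\Vh\in\R^{n\times d}$ hold the top $d$ left and right singular vectors of $\mb A^{(0)}$.
\STATE Partition the rows as in Section~\ref{ss:graph}, taking the $i$-th row of $\mb A^{(l)}\Vh$ as the $l$-th copy of $\hat{\mb f}_i$, with $v=\tau^2/\omega_1^2$.
\STATE Partition the columns in the same way, using $\mb A^{(l)T}\widehat{\mb U}$.
\STATE Let $\Pi_x,\Pi_y$ be the orthogonal projections that average over the row cells and the column cells.
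\STATE Let $\widetilde{\mb M}$ be a rank-$d$ truncated singular value decomposition of $\Pi_x\mb A^{(L+1)}\Pi_y$.
\STATE {\bfseries Output:} $\Mh$, obtained by clipping the entries of $\widetilde{\mb M}$ to $[-B,B]$.
\end{algorithmic}
\end{algorithm}

\begin{Remark}
Join every index to its pivot. This gives two forests of stars, and $\widetilde{\mb M}$ is a global minimizer of $\|\mb A^{(L+1)}-\mb X\mb Y^T\|_F^2$ subject to adjacent features being equal. It is thus the hard-fusion form of~\eqref{eq:ji}, with $\alpha=0$, learned acyclic graphs, and an inverse-probability-weighted data term.
\end{Remark}

\section{Statistical Properties}\label{sec:stat}

\subsection{Estimation Error Bound}

The following theorem is our main result. It is proved in Appendix~\ref{ap:main}.

\begin{theorem}\label{th:main}
For every $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Suppose that $s\ge C_\delta\,n(d+\log n)$, and put
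\[
\lambda_\delta=\big((1+\delta)\sigma+C_\delta B\big)\sqrt{n/p}.
\]
Then, for every $\Ms\in\mathcal M(d,k,B)$, Algorithm~\ref{alg:main} satisfies
\begin{align}\label{eq:main}
\frac{\E\|\Mh-\Ms\|_F^2}{n^2}\le{}&(1+\delta)\frac{\mathcal E(\Ms,\lambda_\delta)}{n^2}\nonumber\\
&+C_\delta(\sigma^2+B^2)\frac{\log^7n}{s}\Big(n+kd+\min\{n\sqrt d,\ k^2d\,n^{3/4}\}\Big).
\end{align}
In particular, if $k^8d^4\le n$ and all nonzero singular values of $\Ms$ exceed $\lambda_\delta$, the risk is at most $3C_\delta(\sigma^2+B^2)\,n\log^7n/s$.
\end{theorem}

The condition $k^8d^4\le n$ holds whenever $k\le n^{1/12}$. The theorem places no bound on the condition number and requires no gap in the spectrum.

For comparison, consider a fully observed matrix of fixed rank. Optimal singular value shrinkage loses every direction below the threshold, and it pays between $\sigma^2n$ and $2\sigma^2n$ in squared error for \emph{each} direction above it~\cite{GD}. In Theorem~\ref{th:main} with $k^8d^4\le n$, all directions above the threshold together cost only a polylogarithmic multiple of $\tau^2n$.

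\begin{Remark}
The rate $\sigma^2n/s$ cannot be improved above the threshold, even with unlimited computation. Suppose $k\ge2$ and $nB>2\lambda_\delta$. Let each row be constant, with value $B/2$ or $B/2+\sigma/\sqrt{np}$. These matrices lie in the model and have $\mathcal E(\Ms,\lambda_\delta)=0$. Changing one row costs Kullback--Leibler divergence $1/2$, so Assouad's lemma gives risk at least $c\sigma^2n/s$.
\end{Remark}

When the subgroups are separated and not too small, the algorithm also identifies them. The required separation does not depend on $d$.

\begin{corollary}\label{cor:id}
In the setting of Theorem~\ref{th:main} there is a constant $C'_\delta$ such that the following holds. Suppose that $\mathcal E(\Ms,\lambda_\delta)=0$, that each row subgroup has at least $\beta n/k$ members for some $\beta\in(0,1]$, and that distinct rows of $\Ms$ are at squared distance at least $C'_\delta\tau^2\log^6n$. Then the row cells equal the row subgroups with probability at least $1-C'_\delta\beta^{-2}k^5d\log^5n/\sqrt n$.
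\end{corollary}

\subsection{A Matching Low-Degree Lower Bound}

Assume $\sigma>0$. An estimator has \emph{degree} $D$ if, for each fixed $\Omega$, its entries are polynomials of degree at most $D$ in the observed values. The dependence on $\Omega$ is unrestricted. Failure at degrees well above $\log n$ is a standard form of evidence for computational hardness~\cite{SW}, although it is not a proof against all efficient algorithms.

Given $\mb H\in\R^{q\times q}$, draw independent uniform labels $a_i,b_j\in\{1,\dots,q\}$ and signs $\epsilon_i,\epsilon'_j$, and set
\begin{equation}\label{eq:prior}
M^*_{ij}=\epsilon_i\epsilon'_jH_{a_ib_j}.
\end{equation}
This matrix has at most $2q$ row subgroups, at most $2q$ column subgroups, and rank at most that of $\mb H$. If $q\log n=o(n)$, then with high probability every label is used $(1+o(1))n/q$ times, so that $\lambda_i(\Ms)=(1+o(1))(n/q)\lambda_i(\mb H)$. The squared ratio of the top singular value to the spectral threshold is then asymptotically
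\[
\theta=\frac{np\,\|\mb H\|^2}{\sigma^2q^2}.
\]

\begin{theorem}\label{th:lower}
Let $D\ge1$, and suppose that one of the following holds.
\begin{enumerate}
\item[(a)] $\mb H$ is arbitrary and $128D^4q^2\le np$. In this case put $\vartheta=\theta$.
\item[(b)] All entries of $\mb H$ are $\pm\mu$ with $\mu>0$, and $128D^4q^2\le n$. In this case put $\vartheta=\chi\theta$, where $\chi=(e^{4\mu^2/\sigma^2}-1)/(4\mu^2/\sigma^2)$.
\end{enumerate}
If $\vartheta<1$, then under~\eqref{eq:prior} every estimator of degree $D$, even one that knows $\mb H$, satisfies
\[
\E\|\Mh-\Ms\|_F^2\ge\Big(1-\frac{2q^2}{(1-\vartheta)n}\Big)\,\E\|\Ms\|_F^2 .
\]
\end{theorem}

The proof, in Appendix~\ref{ap:lower}, uses the cumulant method of Schramm and Wein~\cite{SW}. Sharp thresholds of this type for stochastic block models appear in~\cite{SoW,CMSW}. Part (a) applies to every profile of singular values below the threshold. Hence, for low-degree estimators, neither the coefficient of $\mathcal E$ in~\eqref{eq:main} nor the coefficient of $\sigma$ in $\lambda_\delta$ can be taken below one.

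Combining the two theorems gives the worst case over the model.

\begin{corollary}\label{cor:constant}
Let $n\to\infty$ with $\log^{14}n=o(d)$, $2d\le k=o(n/\log^7n)$ and $\sigma^2nd/s\le B^2=o(\sigma^2)$. For each fixed $\delta$, the maximum of $\E\|\Mh-\Ms\|_F^2/n^2$ over $\mathcal M(d,k,B)$ for Algorithm~\ref{alg:main} is at most
\[
\big((1+\delta)^3+o(1)\big)\frac{\sigma^2nd}{s}.
\]
If $D^4d^2=o(n)$, the same maximum for any estimator of degree $D$ is at least $(1-o(1))\sigma^2nd/s$.
\end{corollary}

Both corollaries are proved in Appendix~\ref{ap:cor}.

The theorems also exhibit an abrupt transition. Let $\mb H$ be $\mu$ times a Hadamard matrix, with $B=\mu=o(\sigma)$ and $\log^8n\le q\le n^{1/13}$. Put $s_*=nq\sigma^2/\mu^2$, so that $\theta=s/s_*$, and fix $\eta>0$. For $s\le(1-\eta)s_*$, estimators of degree $n^{1/5}$ have risk at least $(1-o(1))\mu^2$, which is trivial. For $s\ge(1+\eta)s_*$, Algorithm~\ref{alg:main} with a small $\delta$ has risk $O(\mu^2\log^7n/q)$.

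\section{Conclusions}\label{sec:conc}

Pairwise fusion on a suitably learned graph attains the subgroup rate in polynomial time, apart from the energy below the spectral threshold. Low-degree polynomials cannot recover that energy.

Several questions remain. We have not optimized the condition $k^8d^4\le n$ or the logarithmic factors, and we make no claim about practical performance. Some restriction on $k$ is probably necessary: for $k\ge\sqrt n$, low-degree clustering of $n$ points in $\R^d$ requires squared separation of order $\sqrt d$, up to logarithms~\cite{EGV}. When $B$ is comparable to $\sigma$, our bounds do not locate the exact constant in the threshold. Finally, the analysis does not cover local minimizers of~\eqref{eq:ji} with the nearest-neighbor weights of~\cite{JTXC}.

\appendix

\subsection{Proof of Lemma~\ref{le:split}}\label{ap:split}

We treat the entries independently. Let $P$ be the desired product law of the vector $(b^{(l)}_{ij})_l$. It gives total mass at most $\sum_l\omega_lp=p$ to the nonzero vectors. If $(i,j)\notin\Omega$, output the zero vector. If $(i,j)\in\Omega$, output each nonzero $\mb b$ with probability $P(\mb b)/p$, and zero otherwise. The result has law $P$.

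Next draw independent $\xi_l\sim\mathcal N(0,\sigma^2/\omega_l)$, and use $M_{ij}+\xi_l-\sum_m\omega_m\xi_m$ as the $l$-th value. The added terms have covariances $\sigma^2\mb 1(l=l')/\omega_l-\sigma^2$. After including $N_{ij}$, the noises are therefore independent with the required variances. These values are needed only on $\Omega$. Finally, $\E(A^{(l)}_{ij})^2\le(B^2+\sigma^2/\omega_l)/(\omega_lp)\le\tau^2/\omega_l^2$. \qed

\subsection{Proof of Proposition~\ref{pr:pair}}\label{ap:pair}

Throughout, $n$ is larger than an absolute constant, and pairs are ordered. We drop the subscript $ij$ when the pair is fixed. A pair is \emph{far} if $\|\Delta\|\ge8t$.

\begin{lemma}[{\bf Quadratic test}]\label{le:quad}
With probability at least $1-n^{-3}$, every pair within a subgroup passes the quadratic test, and every pair that passes has $\|\Delta\|^2\le24\sqrt d$.
\end{lemma}
\begin{proof}
The product $\langle\mb z,\mb z'\rangle$ has mean $\|\Delta\|^2$ and variance at most $2\|\Delta\|^2+d$. By Chebyshev's inequality, with probability at least $3/4$ it differs from its mean by at most
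\[
2\sqrt{2\|\Delta\|^2+d}\le\tfrac12\|\Delta\|^2+4+2\sqrt d\le\tfrac12\|\Delta\|^2+6\sqrt d .
\]
By Hoeffding's inequality, the median satisfies the same bound except with probability $e^{-4t}\le n^{-5}$. A union bound gives both claims.
\end{proof}

We turn to the tensor test. Put $\mb Q_0=1$ and $\mb Q_l=(\mb Q_{l-1}\otimes\mb I_d)\mb P_l$. These matrices have orthonormal columns, and~\eqref{eq:chain} gives
\[
\mb a^l=(\mb Q_{l-1}\otimes\mb I_d)^T(\mb z^1\otimes\cdots\otimes\mb z^l),\qquad\psi^l=\mb Q_l^T(\mb z^1\otimes\cdots\otimes\mb z^l).
\]
For fixed matrices and new rounds, the means are
\[
\bar{\mb a}^l=\bar\psi^{l-1}\otimes\Delta,\qquad\bar\psi^l=\mb P_l^T\bar{\mb a}^l,
\]
and both have norm at most $\|\Delta\|^l$. If $\mb C\preceq\mb I$ is the covariance of $\mb z$, then the tensor product has covariance $(\Delta\Delta^T+\mb C)^{\otimes l}-(\Delta\Delta^T)^{\otimes l}$. Expanding the first power shows that
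\begin{equation}\label{eq:cov}
\|\mathrm{Cov}(\mb a^l)\|,\ \|\mathrm{Cov}(\psi^l)\|\le(\|\Delta\|^2+1)^l-\|\Delta\|^{2l}.
\end{equation}
For a far pair and $l\le t$, the right side is at most
\begin{equation}\label{eq:rho}
(e^{1/(64t)}-1)\|\Delta\|^{2l}\le\rho^2\|\Delta\|^{2l},\qquad\text{where }\rho^2=\frac1{32t}.
\end{equation}

Write $\mb P_l^\perp=\mb I-\mb P_l\mb P_l^T$. A far pair is \emph{lost at level $l$} if
\[
\|\mb P_l^\perp\bar{\mb a}^l\|>4\rho\|\Delta\|^l,
\]
and it is \emph{lost} if this happens at some level. Given the trained matrices, this property depends only on the two subgroups.

\begin{lemma}[{\bf Few pairs are lost}]\label{le:lost}
The expected number of lost pairs is at most $2^{12}t^5k^3d\,n^{3/2}$.
\end{lemma}
\begin{proof}
Fix $l$ and condition on $\mb P_1,\dots,\mb P_{l-1}$. Let $\mb m_{ij,h}=\E\,T_h(\mb a^l_{ij})$. The two versions in~\eqref{eq:gram} are independent, so
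\[
\mb S_l:=\E\widehat{\mb S}_l=\frac1{n^2}\sum_{i\ne j}\sum_h\mb m_{ij,h}\mb m_{ij,h}^T .
\]
The vector $\mb m_{ij,h}$ depends only on $h$ and on the subgroups of $i$ and $j$. Hence $\mb S_l$ has rank at most $k^2t^2=r$.

For every $\mb a$ we have
\[
\sum_h\|T_h(\mb a)\|^2=\sum_{h:\,2^h\ge\|\mb a\|}4^{-h}\|\mb a\|^2\le\frac43 .
\]
By the Cauchy--Schwarz inequality, the inner sum in~\eqref{eq:gram} has Frobenius norm at most $4/3$. Replacing the data of one index affects fewer than $2n$ pairs, and so changes $\widehat{\mb S}_l$ by at most $16/(3n)$ in Frobenius norm. The data of different indices are independent. The Efron--Stein inequality, summed over the entries, gives
\[
\E\|\widehat{\mb S}_l-\mb S_l\|_F^2\le\frac n2\Big(\frac{16}{3n}\Big)^2\le\frac{16}n .
\]
Since $\mb S_l$ has rank at most $r$, the choice of $\mb P_l$ gives $\|\mb P_l^\perp\widehat{\mb S}_l\|_F\le\|\widehat{\mb S}_l-\mb S_l\|_F$. Therefore
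\begin{equation}\label{eq:trace}
\frac1{n^2}\sum_{i\ne j}\sum_h\|\mb P_l^\perp\mb m_{ij,h}\|^2=\tr(\mb P_l^\perp\mb S_l)\le\sqrt r\,\|\mb P_l^\perp\mb S_l\|_F\le2\sqrt r\,\|\widehat{\mb S}_l-\mb S_l\|_F ,
\end{equation}
and the expectation of the right side is at most $8\sqrt{r/n}$.

Now fix a far pair and put $g=\|\Delta\|^l$. The dimension of $\mb a^l$ is at most $rd$, so~\eqref{eq:rho} gives $\E\|\mb a^l\|^2\le g^2+rd\rho^2g^2\le2rdg^2$. Choose the integer $h$ with
\[
4rdg^2\le4^h<16rdg^2 .
\]
We have $1\le h\le t^2$, because $1\le g^2\le n^t$ and $4rd\le n^t$. The event $F=\{\|\mb a^l\|\le2^h\}$ has probability at least $1/2$ by Markov's inequality, and
\[
2^h\mb m_h=\mathbb P(F)\,\bar{\mb a}^l+\E\big[(\mb a^l-\bar{\mb a}^l)\mb 1_F\big].
\]
The last vector has norm at most $\rho g$. Indeed, its inner product with any unit vector is at most $\rho g$ by~\eqref{eq:rho} and the Cauchy--Schwarz inequality. If the pair is lost at level $l$, it follows that $2^h\|\mb P_l^\perp\mb m_h\|\ge2\rho g-\rho g$, and so
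\[
\|\mb P_l^\perp\mb m_h\|^2\ge\frac{\rho^2}{16rd}=\frac1{512\,trd}.
\]
By~\eqref{eq:trace}, the expected number of pairs lost at level $l$ is at most $n^2\cdot512\,trd\cdot8\sqrt{r/n}$. Sum over the $t$ levels and substitute $r=k^2t^2$.
\end{proof}

\begin{lemma}[{\bf Tensor test}]\label{le:tensor}
With probability at least $1-2n^{-3}$, every pair within a subgroup passes the tensor test, and every far pair that passes is lost.
\end{lemma}
\begin{proof}
Condition on the trained matrices. Within a subgroup $\Delta=0$, so $\E\|\psi^t\|^2\le r$ by~\eqref{eq:cov}. By Markov's inequality, the probability that some such pair fails is at most $n^2t\cdot4r/(8t)^{2t}\le n^{-3}$.

Consider a far pair that is not lost. Since $16\rho^2=1/(2t)$,
\[
\frac{\|\bar\psi^l\|^2}{\|\Delta\|^{2l}}=\frac{\|\bar{\mb a}^l\|^2-\|\mb P_l^\perp\bar{\mb a}^l\|^2}{\|\Delta\|^{2l}}\ge\frac{\|\bar\psi^{l-1}\|^2}{\|\Delta\|^{2(l-1)}}-\frac1{2t}.
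\]
Thus $\|\bar\psi^t\|\ge\|\Delta\|^t/\sqrt2$. If $\|\psi^t\|\le(8t)^t/2\le\|\Delta\|^t/2$, then $\psi^t$ deviates from its mean by at least $\|\Delta\|^t/5$ in the direction of $\bar\psi^t$. By~\eqref{eq:rho} and Chebyshev's inequality, this has probability at most $25\rho^2\le1/t$. The pair therefore passes with probability at most $t^{-t}\le n^{-5}$. A union bound finishes the proof.
\end{proof}

\smallskip
\noindent{\bf Proof of Proposition~\ref{pr:pair}:}
Let $\mathcal A$ be the intersection of the events of Lemmas~\ref{le:quad} and~\ref{le:tensor}. Condition on data in $\mathcal A$, and let $N$ be the number of lost pairs. A pivot absorbs all remaining members of its subgroup, so there are at most $k$ pivots.

Call $i$ \emph{misplaced} if $(\pi(i),i)$ is far. Such a pair has passed both tests, so it is lost. If $N=0$, no index is misplaced. Otherwise, a step that starts with $u$ unassigned indices misplaces at most $N/u$ of them in expectation. The steps with $u\ge\sqrt{kN}$ therefore misplace at most $\sqrt{kN}$ indices in expectation, and the later steps involve fewer than $\sqrt{kN}$ indices altogether. By Jensen's inequality and Lemma~\ref{le:lost}, the expected number of misplaced indices on $\mathcal A$ is at most
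\[
\min\big\{n,\ 2\sqrt{k\,\E N}\big\}\le\min\big\{n,\ 2^7t^{5/2}k^2\sqrt d\,n^{3/4}\big\}.
\]
A misplaced index has $\|\mb f_i-\mb f_{\pi(i)}\|^2\le48v\sqrt d$ by Lemma~\ref{le:quad}. Every other index has $\|\mb f_i-\mb f_{\pi(i)}\|^2\le128vt^2$. Adding the two contributions proves the proposition. \qed

\subsection{Proof of Theorem~\ref{th:main}}\label{ap:main}

Split the singular value decomposition as $\Ms=\mb M_++\mb M_-$, where $\mb M_+$ contains the singular values above $\lambda_\delta$. Then $\|\mb M_-\|_F^2=\mathcal E(\Ms,\lambda_\delta)$. Let $\mb V=[\mb V_+,\mb V_-]$ hold the right singular vectors for the nonzero singular values. Put
\[
\varepsilon=\delta/8,\qquad x_0=1+\delta/2,\qquad c=(1-x_0^{-2})/2 .
\]
In this subsection $K$ denotes constants that depend only on $\delta$ and do not depend on the choice of $C_\delta$.

Near the threshold, $\Vh$ is not close to $\mb V_+$. The next lemma shows that $\mb M_+$ can nevertheless be read from $\Ms\Vh$ by a bounded linear map.

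\begin{lemma}[{\bf Projection preserves the part above the threshold}]\label{le:spec}
If $C_\delta$ is large enough, then with probability at least $1-K/n$ there is $\mb R\in\R^{d\times n}$ with
\[
\|\mb R\|\le1/c,\qquad\|\Ms\Vh\mb R-\mb M_+\|_F\le\varepsilon\|\mb M_-\|_F .
\]
\end{lemma}
\begin{proof}
We may assume $\mb M_+\ne0$. It suffices to find a symmetric $\mb T$, with $\|\mb T\|\le1$ and range inside that of $\Vh$, such that
\begin{equation}\label{eq:T}
\mb V_+^T\mb T\mb V_+\succeq c\,\mb I,\qquad\|\mb V_-^T\mb T\mb V_+\|\le c\varepsilon .
\end{equation}
Indeed, put $\mb R=\Vh^T\mb T\mb V_+(\mb V_+^T\mb T\mb V_+)^{-1}\mb V_+^T$. Then $\|\mb R\|\le1/c$ and
\[
\Ms\Vh\mb R=\mb M_++\mb M_-\mb V_-(\mb V_-^T\mb T\mb V_+)(\mb V_+^T\mb T\mb V_+)^{-1}\mb V_+^T .
\]

\emph{Step 1: the norm of the noise.} Let $p_0=\omega_0p$ and $\ell=\sigma\sqrt{n/p}/\omega_0$. Write $\mb A^{(0)}=\Ms+\ell\,\mb W+\mb W'$, where
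\[
W_{ij}=\frac{b^{(0)}_{ij}Z_{ij}}{\sqrt{np_0}},\qquad W'_{ij}=\Big(\frac{b^{(0)}_{ij}}{p_0}-1\Big)M^*_{ij},
\]
and the $Z_{ij}$ are independent standard Gaussians.

We use the following bounds of Bandeira and van Handel~\cite[Section~3]{BvH}. Let $\mb J$ be a symmetric $m\times m$ matrix with independent centered entries on and above the diagonal, whose variances sum to at most $\varsigma^2$ in each row. If the entries are Gaussian with variances at most $\varsigma_*^2$, then for every $\eta\in(0,1)$ and $y\ge0$,
\[
\mathbb P\big(\|\mb J\|>(2+\eta)\varsigma+y\big)\le m\exp\big(-y^2/(C_\eta\varsigma_*^2)\big).
\]
If the entries are instead bounded by $\varsigma_*$, the same holds with absolute constants in place of $2+\eta$ and $C_\eta$. We apply these bounds to the symmetric dilation $\mathcal D(\mb A)=\left(\begin{smallmatrix}0&\mb A\\\mb A^T&0\end{smallmatrix}\right)$.

Fix $\eta\in(0,1/2)$, to be chosen depending only on $\delta$. Recall that $np\ge C_\delta(d+\log n)$. By Chernoff's inequality, with probability at least $1-1/n$ every row and column of the mask $(b^{(0)}_{ij})$ has between $(1-\eta)np_0$ and $(1+\eta)np_0$ ones. Call such a mask \emph{regular}. Apply the Gaussian bound conditionally on a regular mask, and the other bound to $\mb W'$. With probability at least $1-3/n$,
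\begin{equation}\label{eq:norms}
\|\mb W\|\le2+3\eta,\qquad\|\mb W'\|\le C_1B\sqrt{n/p},
\end{equation}
where $C_1$ is an absolute constant.

\emph{Step 2: the case $B\ge\eta\sigma$.} Take $\mb T=\Vh\Vh^T$. Since $\Ms$ has rank at most $d$,
\[
\|\Ms(\mb I-\mb T)\|\le\lambda_{d+1}(\mb A^{(0)})+\|\mb A^{(0)}-\Ms\|\le2\|\mb A^{(0)}-\Ms\|\le KB\sqrt{n/p}.
\]
Hence $\|\mb V_+^T(\mb I-\mb T)\|\le K/C_\delta\le c\varepsilon$ for large $C_\delta$. Together with $\mb V_-^T\mb V_+=0$, this gives~\eqref{eq:T}. From now on assume $B<\eta\sigma$, so that $\|\mb W'\|/\ell\le C_1\eta$.

\emph{Step 3: the resolvent of the noise.} Write $\mathcal D(\Ms/\ell)=\mb O\Theta\mb O^T$. The matrix $\mb O$ has at most $2d$ orthonormal columns $(\mb u_i,\pm\mb v_i)/\sqrt2$, built from the singular vectors of $\Ms$. The matrix $\Theta$ is diagonal with entries $\pm x_i$, where $x_i=\lambda_i(\Ms)/\ell$. The singular values of $\mb M_+$ have $x_i\ge(1+\delta)\omega_0\ge x_0$.

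Fix $z\in\mathbb C$ with $|\mathrm{Im}\,z|\ge2$, and let $\mb G=(z-\mathcal D(\mb W))^{-1}$. Let $g=g(z)$ be the Stieltjes transform of the semicircle law, so that $zg=1+g^2$. Both $\|\mb G\|$ and $|g|$ are at most $1/2$.

Condition on a regular mask. Conjugation by a diagonal sign matrix preserves the law of $\mathcal D(\mb W)$, so $\E\mb G$ is diagonal. For real unit vectors $\mb e,\mb e'$, the resolvent identity shows that $\mb e^T\mb G\mb e'$ is an $(np_0)^{-1/2}$-Lipschitz function of $(Z_{ij})$. In particular its variance is $O(1/(np))$.

Let $s_{ab}\le1/(np_0)$ be the variances of the entries of $\mathcal D(\mb W)$, and let $g_a=\E G_{aa}$. Gaussian integration by parts gives
\[
zg_a=1+\sum_bs_{ab}\,\E\big[G_{aa}G_{bb}+G_{ab}^2\big]=1+g_a\sum_bs_{ab}g_b+O\Big(\frac1{np}\Big),
\]
where we used the variance bound and $\sum_b|G_{ab}|^2\le1/4$. Subtract $zg=1+g^2$, and use $|\sum_bs_{ab}-1|\le\eta$. For $\zeta=\max_a|g_a-g|$ we obtain
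\[
2\zeta\le(1+\eta)\zeta+\eta/4+O(1/(np)).
\]
Thus $\zeta\le\eta$ when $C_\delta$ is large.

By Gaussian concentration, $\mb e^T\mb G\mb e'$ is within $\eta$ of its mean except with probability $4\exp(-\eta^2np_0/4)$. Take a union bound over pairs from a $1/4$-net of the unit sphere in the range of $\mb O$. There are at most $9^{4d}$ pairs. Treating the real and imaginary parts separately, we get
\begin{equation}\label{eq:iso}
\|\Gamma-g\mb I\|\le5\eta,\qquad\text{where }\Gamma=\mb O^T\mb G\mb O,
\end{equation}
with probability at least $1-1/n$, when $C_\delta$ is large.

\emph{Step 4: adding the signal.} Let $\Gamma'=\mb O^T(z-\mathcal D(\mb W+\Ms/\ell))^{-1}\mb O$ and $\Gamma''=(g^{-1}\mb I-\Theta)^{-1}$. The resolvent identity gives $\Gamma'=\Gamma+\Gamma\Theta\Gamma'$. For $10\eta\le|g|$, the matrix $\Gamma$ is invertible by~\eqref{eq:iso}, so $(\Gamma^{-1}-\Theta)\Gamma'=\mb I$ and
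\[
\Gamma'-\Gamma''=\Gamma''(g^{-1}\mb I-\Gamma^{-1})\Gamma' .
\]

For real $x$ we have $(g^{-1}-x)^{-1}=\int(z-y)^{-1}\,d\nu_x(y)$. Here $\nu_x$ is the spectral measure, at the first coordinate, of the half-line Jacobi matrix with off-diagonal entries one and diagonal $(x,0,0,\dots)$. The measure $\nu_{-x}$ is the reflection of $\nu_x$. For $x>1$, the eigenvector $(x^{-j})_{j\ge0}$ gives $\nu_x$ an atom of mass $1-x^{-2}$ at $x+1/x$.

In particular $\|\Gamma'\|,\|\Gamma''\|\le1/2$, however large $\Theta$ is. Adding $\mb W'/\ell$ changes the resolvent by at most $C_1\eta/4$. Therefore
\begin{equation}\label{eq:res}
\big\|\mb O^T\big(z-\mathcal D(\mb A^{(0)}/\ell)\big)^{-1}\mb O-\Gamma''\big\|\le C_z\eta,
\end{equation}
where $C_z$ depends only on $z$.

\emph{Step 5: construction of $\mb T$.} Put $2\gamma=x_0+1/x_0-2>0$. Let $\varphi:\R\to[0,1]$ be even and continuous, equal to zero for $|y|\le2+\gamma$ and to one for $|y|\ge2+2\gamma$. Put $\bar\varphi(x)=\int\varphi\,d\nu_x$. This function is even, and $\bar\varphi(x)\ge2c$ for $x\ge x_0$.

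The functions $y\mapsto(z-y)^{-1}$ with $|\mathrm{Im}\,z|\ge2$ span a dense subspace of $C_0(\R)$. Indeed, a finite measure that annihilates them has zero Stieltjes transform, by analyticity, and so vanishes. Choose a finite combination of them within $c\varepsilon/3$ of $1-\varphi$ in the uniform norm. This choice depends only on $\delta$. Now choose $\eta$ small enough, and apply~\eqref{eq:res} at the finitely many points $z$ in the combination. We obtain
\[
\big\|\mb O^T\varphi\big(\mathcal D(\mb A^{(0)}/\ell)\big)\mb O-\bar\varphi(\Theta)\big\|\le c\varepsilon .
\]

Let $\mb T=\varphi\big((\mb A^{(0)T}\mb A^{(0)})^{1/2}/\ell\big)$, the lower right block of $\varphi(\mathcal D(\mb A^{(0)}/\ell))$. The vector $(0,\mb v_i)$ is the normalized difference of two columns of $\mb O$, so
\[
\big\|\mb V^T\mb T\mb V-\mathrm{diag}(\bar\varphi(x_i))\big\|\le c\varepsilon .
\]
This implies~\eqref{eq:T}. Finally, we may also require $(3+C_1)\eta\le\gamma$. Then~\eqref{eq:norms} gives $\lambda_{d+1}(\mb A^{(0)})/\ell\le2+\gamma$, so the range of $\mb T$ lies in that of $\Vh$.
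\end{proof}

\begin{lemma}[{\bf Error of the final fit}]\label{le:fit}
Condition on row and column partitions with at most $k$ cells each. With probability at least $1-2/n$,
\[
\|\widetilde{\mb M}-\Pi_x\Ms\Pi_y\|_F^2\le K\tau^2(kd\log n+n\log^3n).
\]
\end{lemma}
\begin{proof}
Let $\mb E=\mb A^{(L+1)}-\Ms$, which is independent of the partitions. The matrix $\Pi_x\Ms\Pi_y$ has rank at most $d$. Its difference from $\widetilde{\mb M}$ thus has rank at most $2d$ and operator norm at most $2\|\Pi_x\mb E\Pi_y\|$. The squared Frobenius error is at most $8d\|\Pi_x\mb E\Pi_y\|^2$.

Write $\Pi_x\mb E\Pi_y=\sum_{ij}E_{ij}(\Pi_x\mb e_i)(\Pi_y\mb e_j)^T$, where the $\mb e_i$ are the coordinate vectors. Replace by zero every Gaussian variable that exceeds $3\sqrt{\log n}$ standard deviations in absolute value. This keeps the means, does not increase the variances, and changes nothing with probability at least $1-1/n$. The summands are now independent and centered, with norm at most $K\tau\sqrt{\log n/p}$. Both matrix variance parameters are at most $K\tau^2k$, because the projections have trace at most $k$. The matrix Bernstein inequality~\cite[Theorem~1.6]{Tropp} gives
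\[
\|\Pi_x\mb E\Pi_y\|^2\le K\tau^2\big(k\log n+p^{-1}\log^3n\big)
\]
with probability at least $1-1/n$. The claim follows from $d/p\le n$.
\end{proof}

\smallskip
\noindent{\bf Proof of Theorem~\ref{th:main}:}
Condition on $\mb A^{(0)}$. The rows of $\mb A^{(l)}\Vh$, $1\le l\le L$, satisfy Assumption~\ref{as:feat}. They are independent, and their laws depend only on the corresponding rows of $\Ms$. Their means $\mb f_i$ are the rows of $\Ms\Vh$, their covariances are at most $v\mb I$ by Lemma~\ref{le:split}, and $\|\mb f_i-\mb f_j\|^2\le4B^2n\le2vn$. Moreover $v\le K\tau^2\log^4n$. Since the average of a cell is its best constant approximation,
\[
\Lambda_x^2:=\|(\mb I-\Pi_x)\Ms\Vh\|_F^2\le\sum_i\|\mb f_i-\mb f_{\pi(i)}\|^2 .
\]
Define $\Lambda_y$ in the same way for the columns.

Let $\mathcal G$ be the intersection of the events of Proposition~\ref{pr:pair} and Lemma~\ref{le:spec}, for both rows and columns, and of the event of Lemma~\ref{le:fit}. Its probability is at least $1-K/n$. On $\mathcal G$, Lemma~\ref{le:spec} gives
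\[
\|(\mb I-\Pi_x)\mb M_+\|_F\le\Lambda_x/c+\varepsilon\|\mb M_-\|_F,
\]
and likewise for the columns. The map $\mb A\mapsto\Pi_x\mb A\Pi_y$ is an orthogonal projection for the Frobenius norm. Hence
\begin{align*}
\|\Ms-\Pi_x\Ms\Pi_y\|_F&\le\|\mb M_-\|_F+\|(\mb I-\Pi_x)\mb M_+\|_F+\|\mb M_+(\mb I-\Pi_y)\|_F\\
&\le(1+2\varepsilon)\|\mb M_-\|_F+(\Lambda_x+\Lambda_y)/c .
\end{align*}
Clipping does not increase the error. Using $(a+b)^2\le(1+\varepsilon)a^2+(1+1/\varepsilon)b^2$ and $(1+\varepsilon)(1+2\varepsilon)^2\le1+\delta$, we obtain on $\mathcal G$
\[
\|\Mh-\Ms\|_F^2\le(1+\delta)\|\mb M_-\|_F^2+K(\Lambda_x^2+\Lambda_y^2)+K\tau^2(kd\log n+n\log^3n).
\]
Off $\mathcal G$ the squared error is at most $4B^2n^2$, which contributes at most $K\tau^2n$ to the expectation. Take expectations, apply Proposition~\ref{pr:pair}, and use $\tau^2/n^2=(\sigma^2+B^2)/s$. Taking $C_\delta$ larger than the resulting constant proves~\eqref{eq:main}. If $k^8d^4\le n$, then $kd\le k^2d\,n^{3/4}\le n$, which gives the last assertion. \qed

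\subsection{Proof of Theorem~\ref{th:lower}}\label{ap:lower}

By symmetry it suffices to bound the error in estimating $M^*_{11}$. View a multiset $\alpha$ of index pairs as a bipartite multigraph. Let $G_\alpha$ be this multigraph with one additional \emph{root} edge $(1,1)$. Let $\kappa_\alpha$ be the joint cumulant of the entries of $\Ms$ indexed by the edges of $G_\alpha$.

\begin{lemma}[{\bf Cumulant bound}]\label{le:cum}
We have $\kappa_\alpha=0$ unless $G_\alpha$ is connected and all of its degrees are even. If such a graph has $m$ edges and $u$ vertices, and $j=m-u\ge0$, then
\[
|\kappa_\alpha|\le(2m)^j\,q^{1-u}\|\mb H\|^m .
\]
For given $m$ and $u$, there are at most $m^{2j}n^{u-2}$ such multisets $\alpha$.
\end{lemma}
\begin{proof}
Entries in different components are independent, and flipping the sign at a vertex preserves the law of $\Ms$. These two facts give the first claim.

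Consider a connected multigraph with even degrees, $m'$ edges and $u'$ vertices. The expected product of its entries is $q^{-u'}$ times a sum, over vertex labels, of products of entries of $\mb H$. Follow an Euler circuit and give every visit its own label. Force the labels at repeated visits to agree by inserting
\[
\mb 1(a=a')=\frac1q\sum_{h=0}^{q-1}e^{2\pi\mathrm i h(a-a')/q}.
\]
The sum becomes an average of traces $\tr(\mb D_1\mb H\mb D_2\mb H^T\cdots)$ with diagonal unitary matrices $\mb D_i$. Hence the expected product has absolute value at most $q^{1-u'}\|\mb H\|^{m'}$. This estimate is a special case of the bound of Mingo and Speicher~\cite{MS}.

The cumulant is a sum over partitions of the edges of $G_\alpha$. A partition with $b$ blocks contributes $(-1)^{b-1}(b-1)!$ times the product of the moments of its blocks. Only partitions into subgraphs with even degrees contribute. Split each block into its components. Together these components connect $G_\alpha$, so their values of $u'-1$ sum to at least $u-1$. Each product of moments is therefore at most $q^{1-u}\|\mb H\|^m$ in absolute value.

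Fix a spanning tree of $G_\alpha$. There are $j+1$ edges outside it. A nonempty subgraph with even degrees contains at least one of these edges, and is determined by which of them it contains. The sum of $(b-1)!$ over the contributing partitions is thus at most the number of ordered partitions of $j+1$ objects. This is at most $(j+1)^{j+1}\le(2m)^j$.

For the count, encode $G_\alpha$ by an Euler circuit that starts with the root edge. Of its $m-2$ free positions, $u-2$ are first visits and have at most $n$ choices each. The other $j$ positions can be placed in at most $m^j$ ways, and have at most $m$ choices each.
\end{proof}

\smallskip
\noindent{\bf Proof of Theorem~\ref{th:lower}:}
\emph{Case (a).} Condition on $\Omega$. The bound of Schramm and Wein for additive Gaussian noise~\cite[Theorem~2.2]{SW} states that every polynomial $f$ of degree at most $D$ in the observations satisfies
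\[
\E(f-M^*_{11})^2\ge\E(M^*_{11})^2-\sum_{|\alpha|\le D,\ \mathrm{supp}\,\alpha\subset\Omega}\frac{\kappa_\alpha^2}{\alpha!\,\sigma^{2|\alpha|}} .
\]
A graph with even degrees has no bridge. Thus every $\alpha$ with $\kappa_\alpha\ne0$ connects all $u$ vertices of $G_\alpha$, and has at least $u-1$ distinct edges. Its support lies in $\Omega$ with probability at most $p^{u-1}$. By Lemma~\ref{le:cum}, the average over $\Omega$ of the subtracted sum is at most
\begin{equation}\label{eq:sum}
\sum_{m=2}^{D+1}\sum_{j\ge0}(4m^4)^j\,\frac{n^{u-2}p^{u-1}q^{2-2u}\|\mb H\|^{2m}}{\sigma^{2(m-1)}}=\frac{\|\mb H\|^2}{n}\sum_{m=2}^{D+1}\theta^{m-1}\sum_{j\ge0}\Big(\frac{4m^4q^2}{np}\Big)^j,
\end{equation}
where $u=m-j$. Since $4m^4\le64D^4$, the inner sum is at most $2$. The total is at most $2\|\mb H\|^2/((1-\theta)n)$. The claim follows from $\E(M^*_{11})^2=\|\mb H\|_F^2/q^2\ge\|\mb H\|^2/q^2$.

\emph{Case (b).} For an index pair $e$, put $X_e=M^*_e/\mu\in\{\pm1\}$. The absolute values $|M_e|$ are independent of $\Ms$. Condition on them and on $\Omega$. Given $\Ms$, the signs $S_e$ of the observations are independent, with means $\nu_eX_e$, where $\nu_e=\tanh(\mu|M_e|/\sigma^2)$. The estimator $f$ is now a multilinear polynomial of degree at most $D$ in these signs. Following the binary argument of~\cite{SW}, define
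\[
U=\sum_{\beta\subset\Omega,\ |\beta|\le D}\frac{\kappa_\beta}{\mu^{|\beta|}}\prod_{e\in\beta}\frac{\nu_e(S_e-\nu_eX_e)}{1-\nu_e^2},
\]
where the sum is over sets. For a set $\alpha\subset\Omega$ with $|\alpha|\le D$, the moment--cumulant recursion gives
\[
\E\Big[U\prod_{e\in\alpha}S_e\Big]=\prod_{e\in\alpha}\nu_e\cdot\sum_{\beta\subset\alpha}\frac{\kappa_\beta}{\mu^{|\beta|}}\,\E\prod_{e\in\alpha\setminus\beta}X_e=\E\Big[M^*_{11}\prod_{e\in\alpha}S_e\Big].
\]
Hence $\E[fM^*_{11}]=\E[fU]$, which implies $\E(f-M^*_{11})^2\ge\E(M^*_{11})^2-\E U^2$. The terms of $U$ are orthogonal, so
\[
\E U^2=\sum_\beta\kappa_\beta^2\prod_{e\in\beta}\frac{\nu_e^2}{\mu^2(1-\nu_e^2)} .
\]
Now average over $\Omega$ and the absolute values. Each edge independently contributes the factor
\[
\frac p{\mu^2}\,\E\sinh^2\Big(\frac{\mu M_e}{\sigma^2}\Big)=\frac{p\,(e^{4\mu^2/\sigma^2}-1)}{4\mu^2}=\frac{p\chi}{\sigma^2}.
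\]
We obtain the left side of~\eqref{eq:sum} with $(p\chi)^{m-1}$ in place of $p^{u-1}$. On the right side this replaces $\theta$ by $\chi\theta$ and $np$ by $n$. The proof ends as in case (a). \qed

\subsection{Proofs of Corollaries~\ref{cor:id} and~\ref{cor:constant}}\label{ap:cor}

\noindent{\bf Corollary~\ref{cor:id}.} Here $\mb M_-=0$, so on the event of Lemma~\ref{le:spec} we have $\Ms=\Ms\Vh\mb R$. Thus $\|\mb f_i-\mb f_j\|$ is at least $c$ times the distance between rows $i$ and $j$ of $\Ms$. Since $vt^2\le K\tau^2\log^6n$, all pairs from different subgroups are far when $C'_\delta$ is large.

Being lost depends only on the two subgroups. One lost pair therefore implies at least $(\beta n/k)^2$ lost pairs. By Lemma~\ref{le:lost} and Markov's inequality, this has probability at most $2^{12}t^5\beta^{-2}k^5d/\sqrt n$. If no pair is lost and the events of Lemmas~\ref{le:quad} and~\ref{le:tensor} hold, then two rows pass both tests exactly when they are in the same subgroup. \qed

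\smallskip
\noindent{\bf Corollary~\ref{cor:constant}.} The assumptions give $d+\log n=o(np)$, so Theorem~\ref{th:main} applies for large $n$. Since $B=o(\sigma)$,
\[
\mathcal E(\Ms,\lambda_\delta)\le d\lambda_\delta^2=\big((1+\delta)^2+o(1)\big)\sigma^2nd/p .
\]
Also $(n+kd+n\sqrt d)\log^7n=o(nd)$. This proves the upper bound.

For the lower bound, Paley's construction gives a Hadamard matrix of order $q$ whenever $q-1$ is a prime congruent to $3$ modulo $4$. By the prime number theorem in progressions, we can choose $q\le d$ with $q=(1-o(1))d$. Fix $\eta\in(0,1)$, and let $\mb H$ be $\mu$ times this matrix, with
\[
\mu^2=(1-\eta)\frac{\sigma^2q}{np}\le B^2 .
\]
Then~\eqref{eq:prior} is supported on $\mathcal M(d,k,B)$, and $\theta=1-\eta$ and $\chi\to1$. By Theorem~\ref{th:lower}(b), the average risk of any estimator of degree $D$ is at least $(1-o(1))\mu^2=(1-\eta-o(1))\sigma^2nd/s$. Since $\eta$ is arbitrary, the claim follows. \qed

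\end{document}
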